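# Exact Spark under 2-D Fourier Sampling on Several Lines: Prime Power Sizes and Generic Slopes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the spark of the matrix that samples the Fourier transform of an $N\times N$ image along several lines, at integer horizontal frequencies from one period. Biswas, Dasgupta, Jacob and Mudumbai treated one line, assuming that a larger 1-D DFT submatrix has full spark, and left several lines open. When $N$ is a prime power we find the spark exactly, for any number of lines and any choice of samples on each. The formula holds for almost all slopes and offsets, including explicit rational ones, and no other choice exceeds it. Full spark is attainable if and only if the horizontal frequencies, counted with multiplicity, are uniformly distributed over the divisors of $N$. This criterion fails for every $N$ that is not a prime power. For all $N$, lines through the origin sampled at $0,\dots,N-1$ never give spark above $2N$, whereas $r<N$ generic such lines sampled at $1,\dots,N$ give full spark $rN+1$.**

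***Index Terms*—Full spark, compressed sensing, radial sampling, Fourier minors, $p$-adic logarithm**

## I. Introduction

The spark of a matrix is the least number of nonzero entries in a nonzero null vector. The measurements $\boldsymbol y=\boldsymbol A\boldsymbol x$ determine every $k$-sparse $\boldsymbol x$ exactly when $\mathrm{spark}(\boldsymbol A)>2k$ [2]. A fat matrix with $m$ rows has spark at most $m+1$, and it has *full spark* when equality holds.

Biswas et al. [1] studied the matrix that samples the transform of an $N\times N$ image at the points $(s,sL/M)$, $s\in S$, with $L$ and $M$ coprime. Their main result, Theorem 5.1, assumes that the rows $S$ of the 1-D DFT matrix of order $MN$ have full spark. It concludes that the line has full spark when $M\ge N$, also after $S$ is dilated by a factor coprime to $MN$. It gives no information when the 1-D assumption fails. The paper closes by asking for an extension to several lines.

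In one dimension, the full spark row sets of prime power order were characterized by Alexeev, Cahill and Mixon [3] and by Osgood, Siripuram and Wu [4]. Coprimeness conditions for other orders appear in [5]. In two dimensions, [6] and [7] give sampling guarantees for point sources off the grid, and [8] bounds the coherence when each row of k-space holds a fixed number of samples. To our knowledge, the question in [1] has remained open.

We answer it for prime power $N$ and generic slopes. Let $\nu$ be the largest number of samples whose horizontal frequencies are uniformly distributed over the divisors of $N$. We show that the spark is at most $1+\nu$ for all slopes and equals $1+\nu$ for almost all of them. For lines through the origin, equality holds whenever the slopes have distinct prime denominators above $N^3/2$. No hypothesis on a 1-D matrix is needed, and the result gives the spark whether or not it is full. We do not classify the exceptional slopes.

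Section II describes the acquisition model and Section III the sampling patterns. Section IV recalls the theorem of [3], [4] and sharpens it to an exact formula. Section V proves the main theorem and gives families for which the denominator $N$ suffices. Section VI treats consecutive samples for arbitrary $N$ and shows that the prime power assumption cannot be dropped. Section VII concludes.

## II. Background

In MRI, a readout under constant gradients collects equally spaced Fourier samples on a line in k-space [9]. The gradients set the slope, and phase encoding sets the offset. After the object is expanded in $N\times N$ voxels, each sample is, up to a known factor, the transform of the voxel array at one frequency.

As in [1], the horizontal frequency is an integer and the vertical frequency is unrestricted. Each additional line costs an excitation, so one would like to know how much spark it adds.

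## III. Notation and Preliminaries

Let $N\ge2$, $\omega=e^{j2\pi/N}$ and $\mathbb Z_N=\{0,\dots,N-1\}$. For a set $S$ of residues, $\boldsymbol W_N(S)$ is the matrix $[\omega^{sn}]$ with $s\in S$ and $n\in\mathbb Z_N$. A matrix with no rows has spark 1.

A sample with *abscissa* $s\in\mathbb Z$ and *height* $h\in\mathbb R$ contributes the row
$$\exp\big(j2\pi(sn_1+hn_2)/N\big),\qquad \boldsymbol n=(n_1,n_2)\in\mathbb Z_N^2. \tag{III.1}$$
Columns with the same $n_2$ form a *layer*. All abscissas lie in a fixed set $I\subset[-N,N]$ of $N$ consecutive integers, which we identify with the residues modulo $N$. In [1], $I=\mathbb Z_N$.

A *design* is a finite set $\mathcal K\subset I\times\mathbb Z^t$. Given parameters $\boldsymbol\theta\in\mathbb R^t$, the matrix $\boldsymbol W^{(2)}(\mathcal K,\boldsymbol\theta)$ has one row for each $(s,\boldsymbol g)\in\mathcal K$, with abscissa $s$ and height $\boldsymbol g^\top\boldsymbol\theta$. Let $S_1,\dots,S_r\subset I$ be arbitrary, and let $\boldsymbol e_i$ be the unit vectors. Our examples are the following.

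- *Radial lines* $h=\theta_is$: the pairs $(s,s\boldsymbol e_i)$ with $s\in S_i$. The origin is counted only once. The case $r=1$ is that of [1].
- *Parallel lines* $h=\theta_{r+1}s+\theta_i$: the pairs $(s,s\boldsymbol e_{r+1}+\boldsymbol e_i)$ with $s\in S_i$.
- *Unconstrained lines* $h=\theta_is+\theta_{r+i}$: the pairs $(s,s\boldsymbol e_i+\boldsymbol e_{r+i})$ with $s\in S_i$.

In each example all slopes can be increased together. That is, some $\boldsymbol v\in\mathbb Z^t$ satisfies
$$\boldsymbol g^\top\boldsymbol v=s\quad\text{for all }(s,\boldsymbol g)\in\mathcal K. \tag{III.2}$$
Any design with this property is called a *line design*.

For a finite multiset $A$ of integers, let $c_P(A)$ be the least number of its elements in a residue class modulo $P$. Let $E_P(A)\subsetneq\mathbb Z_P$ be the set of classes containing more than this number. When a design is under discussion, $A$ is its multiset of abscissas, $c=c_N(A)$ and $E=E_N(A)$. The following assumption is in force throughout. It is automatic if there are fewer rows than columns.

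*Assumption 3.1:* $c<N$.

Call $\boldsymbol\theta$ *admissible* if $\theta_i=L_i/M_i$, where the $M_i$ are distinct primes, $M_i$ does not divide $NL_i$, and
$$M_i-1>\Delta_i:=(N-1)\sum_{(s,\boldsymbol g)\in\mathcal K}|g_i|. \tag{III.3}$$
Admissible vectors are dense in $\mathbb R^t$. For radial and unconstrained lines $\Delta_i\le(N^3-N)/2$, so primes above $N^3/2$ suffice.

With $z_i=e^{j2\pi\theta_i/N}$, the entries of $\boldsymbol W^{(2)}(\mathcal K,\boldsymbol\theta)$ are
$$\omega^{sn_1}\prod_i z_i^{g_in_2}. \tag{III.4}$$
Let $\sigma(\mathcal K)$ be the spark of this matrix over $\mathbb C(z_1,\dots,z_t)$, with the $z_i$ regarded as indeterminates. The next lemma replaces them by algebraic numbers of high degree, a device also used for Gabor frames in [10].

*Lemma 3.1:* For all $\boldsymbol\theta$, $\mathrm{spark}\,\boldsymbol W^{(2)}(\mathcal K,\boldsymbol\theta)\le\sigma(\mathcal K)$. Equality holds for almost every $\boldsymbol\theta$ and for every admissible $\boldsymbol\theta$.

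*Proof:* Each minor of (III.4) is a Laurent polynomial over $\mathbb Q(\omega)$. Zero minors stay zero under substitution, which gives the inequality. A nonzero minor vanishes only on a null set of $\boldsymbol\theta$.

Now let $\boldsymbol\theta$ be admissible. After multiplication by a monomial, a nonzero minor is a polynomial of degree at most $\Delta_i$ in $z_i$. Let $F_i$ be the cyclotomic field of order $NM_1\cdots M_i$, with $F_0=\mathbb Q(\omega)$. The value of $z_i$ lies in $F_i$. Its $N$-th power is a primitive $M_i$-th root of unity, which has degree $M_i-1>\Delta_i$ over $F_{i-1}$. Hence the polynomial stays nonzero as $z_1,\dots,z_t$ are substituted in turn. ■

## IV. Spark of submatrices of $\boldsymbol W_N$

A multiset of integers is *$N$-uniform* if, for every divisor $d$ of $N$, its counts in the residue classes modulo $d$ differ by at most one. For sets, this is called uniform distribution over the divisors of $N$ in [3]. Let $\nu_N(A)$ be the largest size of an $N$-uniform sub-multiset of $A$. We use the following extension of Chebotarëv's theorem.

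*Theorem 4.1 ([3, Theorem 9], [4, Theorem 4]):* Let $N$ be a prime power and $S\subsetneq\mathbb Z_N$. Then $\boldsymbol W_N(S)$ has full spark if and only if $S$ is $N$-uniform.

It follows that $\mathrm{spark}\,\boldsymbol W_N(S)\ge1+\nu_N(S)$, which is the uncertainty principle of [4]. To show that equality always holds we need two lemmas. The first also gives our 2-D upper bound. It splits the transform along a subgroup, in the spirit of [11], [12].

*Lemma 4.1:* Let $\eta=e^{j2\pi/P}$. Suppose $\boldsymbol B$ has columns indexed by $\mathbb Z_P\times\mathbb Z_Q$ and rows $\eta^{s_ln_1}y_l^{n_2}$, with $s_l\in\mathbb Z$ and $y_l\in\mathbb C\setminus\{0\}$. Let $A$ be the multiset of the $s_l$, and put $c=c_P(A)$ and $E=E_P(A)$. If $c<Q$, then
$$\mathrm{spark}(\boldsymbol B)\le cP+\mathrm{spark}\,\boldsymbol W_P(E).$$

*Proof:* Take a sparsest nonzero null vector $\boldsymbol u$ of $\boldsymbol W_P(E)$, and write $\hat u(s)=\sum_nu(n)\eta^{sn}$. For $s\in E$ put $G_s=0$. For $s\notin E$ put
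$$G_s(Y)=\hat u(s)\prod_{l:\ s_l\equiv s \bmod P}(Y-y_l),$$
where the product has exactly $c$ factors. For every $s$, $\deg G_s\le c<Q$ and the coefficient of $Y^c$ is $\hat u(s)$. Since the DFT is invertible, there is a unique $\boldsymbol f$ with
$$\sum_{\boldsymbol n}f(\boldsymbol n)\eta^{sn_1}Y^{n_2}=G_s(Y)\quad\text{for all }s.$$
Then $\boldsymbol B\boldsymbol f=0$. Moreover $\boldsymbol f$ equals $\boldsymbol u$ on $n_2=c$ and vanishes for $n_2>c$. Counting its nonzero entries gives the bound. ■

*Lemma 4.2:* With $c=c_P(A)$ and $E=E_P(A)$, we have $\nu_P(A)=cP+\nu_P(E)$.

*Proof:* Given $U\subset E$, keep $c+1$ elements of $A$ from each class in $U$ and $c$ from every other class. The counts of this multiset modulo a divisor $d$ of $P$ exceed those of $U$ by $cP/d$. So it is $P$-uniform exactly when $U$ is.

Conversely, a $P$-uniform sub-multiset of size above $cP$ has one class with at most $c$ elements and one with at least $c+1$. All its counts are then $c$ or $c+1$, so it has the form just described. ■

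*Theorem 4.2:* If $N=p^a$ with $p$ prime and $S\subsetneq\mathbb Z_N$, then $\mathrm{spark}\,\boldsymbol W_N(S)=1+\nu_N(S)$.

*Proof:* We prove the upper bound by induction on $a$, starting from $a=0$, where $S$ is empty and both sides equal 1. For $a\ge1$ put $P=N/p$, and write the column index as $pn_1+n_2$ with $n_1\in\mathbb Z_P$ and $n_2\in\mathbb Z_p$. Row $s$ becomes $\eta^{sn_1}(\omega^s)^{n_2}$. Since $S\ne\mathbb Z_N$, we have $c_P(S)<p$. Lemma 4.1, the induction hypothesis and Lemma 4.2 give
$$\mathrm{spark}\,\boldsymbol W_N(S)\le c_P(S)P+1+\nu_P(E_P(S))=1+\nu_P(S).$$
Finally $\nu_P(S)=\nu_N(S)$, because the counts of a subset of $\mathbb Z_N$ modulo $N$ are 0 or 1. ■

Alternating Lemma 4.2 with this last identity computes $\nu_N$ by counting residues modulo $N,N/p,\dots,1$.

## V. Spark on several lines with rational slopes

We begin with a bound that does not depend on the slopes or offsets.

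*Theorem 5.1:* For every $N$, every design and every $\boldsymbol\theta$,
$$\mathrm{spark}\,\boldsymbol W^{(2)}(\mathcal K,\boldsymbol\theta)\le cN+\mathrm{spark}\,\boldsymbol W_N(E). \tag{V.1}$$

*Proof:* Apply Lemma 4.1 to the rows (III.1), with $P=Q=N$. ■

To attain (V.1) we let the lines merge into one. In the limit the rows become $n_2^ix_{\boldsymbol n}^s$, where $x_{\boldsymbol n}=\omega^{n_1}z^{n_2}$. The factor $n_2^i$ destroys the Vandermonde structure used in [1]. However, the $p$-adic logarithm vanishes at $\omega$, so $p$-adically $n_2=\log x_{\boldsymbol n}/\log z$. The rows are then analytic functions of one variable, whose zeros can be counted. Counting $p$-adic zeros is the idea of Skolem's method, and $p$-adic arguments for Fourier minors go back to Chebotarëv [13].

Let $N=p^a$, and embed $\mathbb Q(\omega)$ in $\mathbb C_p$, normalized by $|p|=1/p$. We use two standard facts [14].

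(F1) We have $\rho:=|\omega-1|=p^{-1/\varphi(N)}$, where $\varphi(N)=p^{a-1}(p-1)$. The disc $\mathcal B=\{x:|x-1|\le\rho\}$ is a multiplicative group. On it, $\log x=\sum_{l\ge1}(-1)^{l-1}(x-1)^l/l$ converges and turns products into sums. In particular $\log\omega=0$.

(F2) Let $F=\sum_lf_l(x-1)^l$ be a nonzero series with $|f_l|\rho^l\to0$. Put $\|F\|=\max_l|f_l|\rho^l$, and let $\delta(F)$ be the largest index attaining the maximum. Then $F$ has exactly $\delta(F)$ zeros in $\mathcal B$, counted with multiplicity. Also $\delta(FG)=\delta(F)+\delta(G)$.

*Lemma 5.1:* Let $N=p^a$ and $c\ge0$, and let $U\subsetneq\mathbb Z_N$ be $N$-uniform with $u$ elements. Let $G_0,\dots,G_c\in\mathbb C_p[x]$ have degree below $N$ and not all be zero. Suppose $G_c$ involves only the powers $x^s$ with $s\in U$. Then
$$F(x)=\sum_{i=0}^cG_i(x)(\log x)^i$$
has fewer than $cN+u$ zeros in $\mathcal B$.

*Proof:* First we show that $\delta(\log)=N$. Among the indices $l$ divisible by exactly $p^b$, the quantity $|1/l|\rho^l$ is largest at $l=p^b$ only. There it equals $p^{\psi(b)}$, with $\psi(b)=b-p^b/\varphi(N)$. Since
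$$\psi(b+1)-\psi(b)=1-p^{\,b-a+1},$$
the maximum occurs at $b=a-1$ and $b=a$. The largest maximizing index is therefore $p^a=N$.

Next we show that $\delta(G_c)<u$ if $G_c\neq0$. Consider the Vandermonde quotient that underlies Theorem 4.1:
$$\det\left[\binom sl\right]_{s\in U,\ 0\le l<u}=\frac{\prod_{s<s'\text{ in }U}(s'-s)}{\prod_{0\le l<l'<u}(l'-l)}. \tag{V.2}$$
The exponent of $p$ in either product is the sum, over $b\ge1$, of the number of pairs congruent modulo $p^b$. For each $b$, the class sizes of $U$ modulo $p^b$ differ by at most one, and the same holds for $\{0,\dots,u-1\}$. The two lists of class sizes therefore agree up to order. Hence (V.2) is a $p$-adic unit.

Scale $G_c=\sum_{s\in U}a_sx^s$ so that $\max|a_s|=1$. Its coefficients in powers of $x-1$ are $f_l=\sum_sa_s\binom sl$, and all satisfy $|f_l|\le1$. Since (V.2) is a unit, $|f_l|=1$ for some $l<u$. As $\rho<1$, this gives $\delta(G_c)<u$.

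Clearly $\delta(G_i)<N$ for every nonzero $G_i$. The nonzero terms $F_i=G_i\log^i$ thus have the indices $\delta(F_i)=iN+\delta(G_i)$, which are pairwise distinct and below $cN+u$.

Among the terms of largest norm $\mu$, take the one with the largest index $\delta_0$. At index $\delta_0$ its coefficient has weighted size $\mu$, and the coefficients of all other terms are strictly smaller. At every later index all weighted coefficients are below $\mu$. By the ultrametric inequality, $F\ne0$ and $\delta(F)=\delta_0<cN+u$. Now apply (F2). ■

*Lemma 5.2:* Let $N=p^a$, let $U\subsetneq I$ be $N$-uniform, and let $T\subset\mathbb Z_N^2$ have $cN+|U|$ elements. Put $x_{\boldsymbol n}=\omega^{n_1}z^{n_2}$. Form the square matrix with columns $\boldsymbol n\in T$ and rows
$$n_2^ix_{\boldsymbol n}^s\quad(s\in I,\ 0\le i<c),\qquad n_2^cx_{\boldsymbol n}^s\quad(s\in U),\tag{V.3}$$
where $0^0=1$. Its determinant is a nonzero Laurent polynomial in $z$.

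*Proof:* Dividing column $\boldsymbol n$ by $x_{\boldsymbol n}^{\min I}$ reduces to $I=\mathbb Z_N$, since translation preserves uniformity. The determinant has coefficients in $\mathbb Q(\omega)$, so it suffices to show that it is nonzero at $z=1+p^2\in\mathbb C_p$.

This $z$ lies in $\mathcal B$. The first term of the series for $\log z$ strictly dominates the others, so $\log z\ne0$. By (F1), $x_{\boldsymbol n}\in\mathcal B$ and $\log x_{\boldsymbol n}=n_2\log z$. In particular $x_{\boldsymbol n}$ determines $n_2$ and then $n_1$, so the $x_{\boldsymbol n}$ are distinct.

A linear dependence among the rows (V.3) would give a function $F$ as in Lemma 5.1 that vanishes at all $cN+|U|$ points $x_{\boldsymbol n}$. This is impossible. ■

We can now prove the main result.

*Theorem 5.2:* Let $N$ be a prime power, and let $\mathcal K$ be a line design with abscissas $A$ that satisfies Assumption 3.1. Then
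$$\mathrm{spark}\,\boldsymbol W^{(2)}(\mathcal K,\boldsymbol\theta)\le1+\nu_N(A)\tag{V.4}$$
for every $\boldsymbol\theta$. Equality holds for every admissible $\boldsymbol\theta$ and for almost every $\boldsymbol\theta$. In particular, the following are equivalent:

(i) The matrix has full spark for some $\boldsymbol\theta$.

(ii) The matrix has full spark for every admissible $\boldsymbol\theta$.

(iii) The multiset $A$ is $N$-uniform.

*Proof:* By Theorem 4.2 and Lemma 4.2, the right side of (V.1) is $cN+1+\nu_N(E)=1+\nu_N(A)$. This proves (V.4). By Lemma 3.1, it remains to show that every set $T$ of $\nu_N(A)$ columns of (III.4) has a nonzero minor of order $|T|$.

Choose an $N$-uniform $U\subset E$ with $|U|=\nu_N(E)$. Keep $c+1$ samples over each $s\in U$ and $c$ samples over every other $s\in I$. Choose $\boldsymbol\gamma\in\mathbb Z^t$ so that samples with the same abscissa have distinct values $h=\boldsymbol g^\top\boldsymbol\gamma$. This only requires avoiding finitely many hyperplanes.

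With $\boldsymbol v$ as in (III.2), substitute $z_i=z^{v_i}e^{\epsilon\gamma_i}$. The entries (III.4) become
$$x_{\boldsymbol n}^s\,e^{\epsilon hn_2}.$$
Fix a complex $z\neq0$ at which the determinant of Lemma 5.2 is nonzero.

For each $s$, list the values of the retained samples as $h_0,h_1,\dots$. Replace the row of $h_i$ by $i!\,\epsilon^{-i}$ times the divided difference of the rows at $h_0,\dots,h_i$. For $\epsilon\ne0$ this is an invertible triangular row operation. That divided difference sends $h^l$ to 0 for $l<i$ and to 1 for $l=i$. Expanding the exponential, the new row is therefore $n_2^ix_{\boldsymbol n}^s+O(\epsilon)$.

The new matrix tends to (V.3) as $\epsilon\to0$. The minor is thus nonzero for small $\epsilon\neq0$, and so it is not identically zero. The equivalences follow, because $\nu_N(A)$ equals the number of rows exactly when $A$ is $N$-uniform. ■

*Corollary 5.1:* Let $N$ be a prime power, and take radial lines with admissible slopes and arbitrary $S_i\subset\mathbb Z_N$. Let $X_1=\bigcup_iS_i$, and let $X_2$ be the set of nonzero abscissas that lie in at least two of the $S_i$. The spark is
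$$\begin{cases}1+\nu_N(X_1)&\text{if }X_1\ne\mathbb Z_N,\\ N+1+\nu_N(X_2)&\text{if }X_1=\mathbb Z_N.\end{cases}$$

*Proof:* In the first case $c=0$ and $E=X_1$. In the second, the origin is the only sample with abscissa 0, so $c=1$ and $E=X_2$. Apply Theorem 5.2 and Lemma 4.2. ■

For example, take $N=8$, $S_1=\mathbb Z_8$ and $S_2=\{1,2,3,5,7\}$. Then $\nu_8(X_2)=3$, so the 13 samples give spark 12. For a single line of admissible slope, Theorem 5.2 replaces the hypothesis on $\boldsymbol W_{MN}(S)$ in [1] by a necessary and sufficient condition: $S$ must be $N$-uniform.

For suitably related slopes, the denominators can be as small as $N$. The next lemma is the argument of [1, Lemma 5.1]. We add only the observation that it covers several lines once frequencies are reduced modulo $N$.

*Lemma 5.3:* Let $L$ and $M\ge1$ be coprime. Suppose each sample $(s,h)$ is congruent modulo $N\mathbb Z^2$ to $\lambda(1,L/M)$ for an integer $\lambda$. Let $R$ be the set of these integers modulo $MN$. If $M<N$, two columns coincide. If $M\ge N$, the spark is at least that of $\boldsymbol W_{MN}(R)$.

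*Proof:* The row (III.1) is row $\lambda$ of the DFT matrix of order $MN$, read at the columns $Mn_1+Ln_2$. If $M<N$, two of these $N^2$ indices agree modulo $MN$. If $M\ge N$, agreement forces $M\mid n_2-n_2'$, hence $n_2=n_2'$ and then $n_1=n_1'$. ■

*Theorem 5.3:* Let $I=\mathbb Z_N$.

(i) Let $N$ be arbitrary, $1\le r<N$, and $L,M$ coprime with $M\ge1$. The lines $h=(s+iN)L/M$, $0\le i<r$, each sampled on $\mathbb Z_N$, have full spark if and only if $M\ge N$.

(ii) Let $N=p^a$ and $M=p^b\ge N$, and suppose that $r=1$ or $a=1$. Take $r$ radial lines with slopes $L_i/M$, where the $L_i$ are prime to $p$, congruent modulo $N$ and distinct modulo $pN$. Then equality holds in (V.4) for all choices of the $S_i$.

(iii) Let $N=p^a$. The $a+1$ radial lines with slopes $1/N$ and $1/N+p^{-i}$, $0\le i<a$, each sampled on $\mathbb Z_N$, have spark $2N$.

*Proof:* In (i) the values $\lambda=s+iN$ are $rN$ consecutive integers. The claim follows from Lemma 5.3 and the Vandermonde determinant.

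For the other parts, note that an $N$-uniform set whose elements are distinct modulo $pN$ is uniform modulo every power of $p$. By Theorem 4.1 and Lemma 5.3, such a subset of $R$ with $m$ elements gives spark at least $m+1$.

In (ii) take $L=L_1$ and $\lambda\equiv sL_iL_1^{-1}\pmod{MN}$, so that $\lambda\equiv s\pmod N$. Two distinct samples can share an abscissa $s$ only if $N=p$ and $s$ is prime to $p$. Hence all the $\lambda$ are distinct modulo $pN$, and we may take $m=\nu_N(A)$.

In (iii) take $L/M=1/N$. The first line gives $\lambda=0,\dots,N-1$. For $s\ne0$ divisible by exactly $p^i$, the line of slope $1/N+p^{-i}$ gives $\lambda=s+Ns/p^i$. Keep only these $2N-1$ samples. Their values $\lambda$ are $N$-uniform and distinct modulo $pN$, so the spark is at least $2N$. It is at most $2N$ by (V.1), since $c=1$. ■

*Remark:* The coprimeness of the dilation factor with $MN$ in [1, Theorem 5.1] is sufficient, but it is not necessary as stated there. Take $N=3$, $L/M=1/6$ and $S=\{0,1\}$, and dilate by 2. The nine numbers $e^{j2\pi(6n_1+n_2)/9}$ are distinct, so the spark is full.

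## VI. Spark for arbitrary image sizes

We now drop the assumption that $N$ is a prime power. For consecutive samples, we can replace the $p$-adic argument by isolating an extreme monomial in a determinant, a technique familiar from Gabor frames [10].

*Lemma 6.1:* Let $T$ be a set of $m$ columns, and let $(s_l,h_l)$ be integer pairs with $h_1<\dots<h_m$. Cut this list into consecutive blocks whose sizes are those of the layers of $T$, in order of increasing $n_2$. Suppose the abscissas in each block, in some order, are distinct consecutive residues modulo $N$. Then $\det[\omega^{s_ln_1}w^{h_ln_2}]_{l,\,\boldsymbol n\in T}$ is a nonzero Laurent polynomial in $w$.

*Proof:* The Laplace expansion along the layers is a sum over all ways of distributing the rows among the layers. Each term is, up to sign, a product of 1-D DFT minors times $w^{\sum_lh_lb_l}$, where $b_l$ is the layer given to row $l$.

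If $h_l<h_{l'}$ and $b_l>b_{l'}$, exchanging the two rows raises the exponent. So the stated blocks give the unique largest exponent. Their minors are column-scaled Vandermonde determinants with distinct nodes, and hence are nonzero. ■

*Theorem 6.1:* Let $N\ge2$ be arbitrary, and sample $r$ radial lines on a common set $S$. For all admissible slopes, and for almost all slopes, the spark equals

(i) $|S|+1$, if $S\subsetneq I$ consists of consecutive integers and $r\ge1$;

(ii) $2N$, if $S=I=\{0,\dots,N-1\}$ and $r\ge3$;

(iii) $rN+1$, which is full spark, if $S=I=\{1,\dots,N\}$ and $r<N$.

No slopes give a larger spark.

*Proof:* The upper bounds follow from (V.1), with $c=0$, $1$ and $r$ respectively, and with $E$ empty in (iii). By Lemma 3.1 it remains to bound $\sigma(\mathcal K)$ from below. In (i), one line already gives a column-scaled Vandermonde matrix with the distinct nodes $\omega^{n_1}z_1^{n_2}$.

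In (iii), put $z_i=w^{(N+1)^i}$. When the samples are ordered by $s(N+1)^i$, their abscissas run through $1,\dots,N$ repeatedly. A layer has at most $N$ columns, so Lemma 6.1 applies to any $rN$ columns.

In (ii), order any $2N-1$ columns by $n_2$. Let the layer containing the $N$-th column occupy positions $N-\alpha,\dots,N+\beta$, so that $\alpha+\beta+1\le N$. Put $z_1=w^{-N}$, $z_2=w^{-1}$ and $z_3=w$. Select the following samples, which are listed by increasing exponent of $w$:
$$\underbrace{N-1-\alpha,\dots,1}_{\text{line 1}},\quad\underbrace{N-1,\dots,N-\alpha}_{\text{line 2}},\quad0,\quad\underbrace{1,\dots,N-1}_{\text{line 3}}.$$
Either of the first two groups may be empty. The middle layer receives the residues $-\alpha,\dots,\beta$. Every other layer receives consecutive abscissas from line 1 or from line 3. Lemma 6.1 again applies. ■

Thus shifting each readout by one sample, so that the lines no longer share the origin, raises the attainable spark from $2N$ to $rN+1$. For prime powers, Corollary 5.1 shows that (ii) also holds with $r=2$.

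For general sample sets, Theorem 5.2 extends to no other $N$.

*Theorem 6.2:* Suppose $N$ is not a prime power, and let $S=\mathbb Z_N\setminus\{1\}$. Then $S$ is $N$-uniform and $\boldsymbol W_N(S)$ has full spark. Yet no line of any real slope and offset, sampled on $S$, has full spark.

*Proof:* The first two claims hold because $S$ consists of consecutive residues. An offset only scales the columns, so we may take the rows to be $x_{\boldsymbol n}^s$ with $x_{\boldsymbol n}=\omega^{n_1}z^{n_2}$.

Let $p\ne q$ be primes dividing $N$. Since $N-1\ge(p-1)(q-1)$, we can write $N-1=\alpha p+\beta q$ with integers $\alpha,\beta\ge0$, and then $\alpha+\beta<N$. In $\alpha$ layers take the $p$ columns with $n_1$ a multiple of $N/p$. In $\beta$ other layers take the $q$ columns with $n_1$ a multiple of $N/q$.

Over these $N-1$ columns, $G(X)=\prod(X-x_{\boldsymbol n})$ is a product of binomials $X^p-z^{pn_2}$ and $X^q-z^{qn_2}$. It has degree $N-1$ and no linear term. Its coefficients therefore give a dependence among the rows of this square submatrix. ■

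This failure is caused by the line constraint. If the heights can be chosen freely, (V.1) is attained for every $N$.

*Theorem 6.3:* Let $N$ be arbitrary and $\mathcal K=\{(s_l,\boldsymbol e_l):1\le l\le m\}$. Then $\sigma(\mathcal K)=cN+\mathrm{spark}\,\boldsymbol W_N(E)$.

*Proof:* We use the Rado–Perfect theorem [15]. It states that one can pick a vector from each of the nonempty finite sets $V_1,\dots,V_m$ so as to obtain rank at least $k$, provided that $m-|X|+\mathrm{rank}\bigcup_{l\in X}V_l\ge k$ for every index set $X$.

Let $T$ have fewer than $cN+\mathrm{spark}\,\boldsymbol W_N(E)$ columns, and let $T_b\subset\mathbb Z_N$ be its set of values $n_1$ in layer $b$. Let $V_l$ consist of the rows with abscissa $s_l$ and heights in $\mathbb Z_N$, restricted to $T$. These span all functions $\omega^{s_ln_1}\phi(n_2)$ on $T$.

Given $X$, let $J$ be its set of abscissas, and let $\varrho(Y)$ be the rank of the columns $Y$ of $\boldsymbol W_N(J)$. Write $c_s$ for the multiplicity of $s$ in $A$. It suffices to prove
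$$\sum_{s\notin J}c_s+\sum_b\varrho(T_b)\ge|T|.\tag{VI.1}$$

The function $\varrho$ is submodular and invariant under cyclic shifts. Suppose two of the $T_b$ are neither empty nor full. Shift the smaller so that it is not contained in the larger, and replace the pair by its union and intersection, as in Dyson's transform. This preserves $|T|$, does not increase the left side of (VI.1), and increases $\sum_b|T_b|^2$.

We may therefore assume that $c'$ of the sets are full, one further set $Y$ is not full, and the rest are empty. Since $|T|<(c+1)N$, we have $c'\le c$. Put $E'=\{s:c_s>c'\}$. If $c'<c$, then $E'=\mathbb Z_N$. If $c'=c$, then $E'=E$ and $|Y|<\mathrm{spark}\,\boldsymbol W_N(E)$. In both cases the columns $Y$ of $\boldsymbol W_N(E')$ are independent. The left side of (VI.1) is then at least
$$c'N+|E'\setminus J|+\varrho(Y)\ge c'N+|Y|=|T|.$$
So the original columns $T$ are independent for some heights, and hence for indeterminate ones. Theorem 5.1 and Lemma 3.1 give the reverse inequality. ■

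## VII. Conclusion

For prime power $N$, we have determined the largest spark that a family of lines with prescribed abscissas from one period can have. It is one more than the largest number of abscissas that are uniformly distributed over the divisors of $N$. It is attained by almost all slopes and offsets and by explicit rational ones. The formula holds for all sample sets exactly when $N$ is a prime power. For arbitrary $N$ we obtained an upper bound, which free heights and the consecutive radial readouts of Theorem 6.1 attain.

Two questions remain. The first is to classify the exceptional slopes, and in particular to decide whether denominators of order $N$ suffice beyond the families of Theorem 5.3. The second is whether two radial lines sampled on $\mathbb Z_N$ reach spark $2N$ when $N$ is not a prime power.
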